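# On Acceleration by Server Momentum in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum and step-decay schedules are standard additions to Federated Averaging (FedAvg). Their known nonconvex guarantees, including those of Sun, Wu, Huang and Zhang for multistage FedGM, are no faster than those of FedAvg. We show that the same algorithm, under the same assumptions, is provably faster with a different schedule. Let $L$ be the smoothness constant, $\rho\le L$ the size of the negative curvature, $F$ the initial gap, $\sigma^2$ the variance of one aggregate, and $\tau\ge0$ the maximum delay. For $\epsilon^2\le\rho F$, the last iterate is $\epsilon$-stationary after

$$O\left(\frac{(\tau+1)\sqrt{L\rho}\,F}{\epsilon^2}+\frac{\rho F\sigma^2}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\log^2\frac{2L}{\rho}\right)$$

rounds in expectation. Earlier federated bounds have $L$ in place of both $\sqrt{L\rho}$ and $\rho$. No restart, regularizer or inner loop is used. The two leading terms match lower bounds for zero-respecting methods with identical clients and one local step. We also show that a single stage cannot attain our bounds, and that heavy-ball and Nesterov momentum cannot do so stably under large delays.

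## 1 Introduction

FedAvg (McMahan et al. 2017) alternates local stochastic gradient steps with averaging at a server. In practice the server often passes the average through a momentum filter and lowers its learning rate in stages. Sun et al. (2024) formalized this practice as *multistage FedGM*. They proved rates of $O(1/\sqrt{nKT})$ with all $n$ clients and $O(\sqrt{K/(mT)})$ with $m$ sampled clients, for $T$ rounds of $K$ local steps. They also considered stale updates. Three issues remain.

(1) *Momentum does not improve the rate.* At best, their synchronous bounds give $LF/\epsilon^2+LF\sigma^2/\epsilon^4$ rounds, which FedAvg already achieves. These theorems require an effective learning rate of $O(1/L)$.

(2) *Stages do not improve the rate.* The multistage and single-stage rates agree. Both concern an average over the trajectory, although the algorithm returns its last iterate.

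(3) *The general momentum family has no proven advantage.* Nothing in the theory separates it from heavy-ball momentum, with or without delays.

In terms of $L$ alone, the full-participation bound is already optimal in its leading term (Arjevani et al. 2023). However, $L$ bounds positive and negative curvature together. We keep the two apart and write $\rho$ for the bound on negative curvature. This adds no assumption, because $\rho=L$ is always valid. For a convex loss with a weak nonconvex regularizer, $\rho$ is much smaller than $L$.

The table compares round complexities for $\epsilon^2\le\rho F$. Centralized methods are understood to run at the server on aggregated gradients.

| Method | Rounds, up to constants |
|---|---|
| Multistage FedGM (Sun et al. 2024), at best | $LF/\epsilon^2+LF\sigma^2/\epsilon^4$ |
| FedAvg (Karimireddy et al. 2020); FedAvg-M, $m=n$ (Cheng et al. 2024) | $LF/\epsilon^2+LF\sigma^2/\epsilon^4$ |
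| Delayed SGD (Stich and Karimireddy 2020) | $(\tau+1)LF/\epsilon^2+LF\sigma^2/\epsilon^4$ |
| SGD4, nested loops (Allen-Zhu 2018) | $LF/\epsilon^2+\rho F\sigma^2/\epsilon^4+\sigma^2\epsilon^{-2}\log^3(1/\epsilon)$ |
| Nested loops, exact gradients (Lan, Ouyang and Zhang 2023) | $\sqrt{L\rho}F/\epsilon^2$ |
| **Multistage FedGM, this paper** | $(\tau+1)\sqrt{L\rho}F/\epsilon^2+\rho F\sigma^2/\epsilon^4+\sigma^2\epsilon^{-2}\log^2(2L/\rho)$ |

Our contributions are as follows.

- We prove a last-iterate bound for multistage FedGM under full and partial participation. It improves the two leading terms by factors of $\sqrt{L/\rho}$ and $L/\rho$. To our knowledge, this rate is new for momentum without restarts even on one machine.
- We extend the bound to stale updates and unequal local work. Acceleration survives when the weight on the newest aggregate grows in proportion to the delay.
- We prove lower bounds that explain the need for a large learning rate, several stages and the general momentum family.

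Section 2 recalls the algorithm. Section 3 gives the schedule and its analysis, and Section 4 adds system heterogeneity. Section 5 states the lower bounds. Related work and all proofs are in the Appendix.

## 2 Background: Multistage FedGM

We minimize $f=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is the loss of client $i$. In round $t$ the server draws a uniformly random set $\mathcal S_t$ of $m$ clients. Each runs $K$ steps of SGD from $x_t$, with learning rate $\eta_l$ and fresh independent samples. It returns $\Delta_t^i$, its initial model minus its final model.

Training has $S$ stages. Stage $s$ lasts $T_s$ rounds and has hyperparameters $\eta_s>0$, $\beta_s\in[0,1)$ and $\nu_s\in[0,1]$. We use the normalized quantities

$$g_t=\frac1{m\eta_lK}\sum_{i\in\mathcal S_t}\Delta_t^i,\qquad \gamma_s=\eta_s\eta_lK .$$

Starting from $d_0=0$, the server applies quasi-hyperbolic momentum (Ma and Yarats 2019):

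$$d_{t+1}=(1-\beta_s)g_t+\beta_sd_t,\qquad x_{t+1}=x_t-\gamma_s\big[(1-\nu_s)g_t+\nu_sd_{t+1}\big].$$

It returns $x_T$, where $T$ is the total number of rounds. The choices $\nu_s=0$, $\nu_s=1$ and $\nu_s=\beta_s$ give FedAvg with a server learning rate, FedAvgM and FedNAG.

With $\theta_s=1-\beta_s$ and $\mu_s=1-\nu_s\beta_s$, the update reads

$$d_{t+1}=d_t+\theta_s(g_t-d_t),\qquad x_{t+1}=x_t-\gamma_sd_t-\gamma_s\mu_s(g_t-d_t).\tag{1}$$

Thus $\mu_s\in[\theta_s,1]$ is the weight on the newest aggregate.

## 3 A Shrinking-Horizon Schedule and Convergence

### 3.1 Proposed Schedule

We call $\ell_s=2\gamma_s/\theta_s$ the *horizon* of stage $s$. Sun et al. hold the closely related quantity $\eta_s\beta_s\nu_s/(1-\beta_s)$ constant. We instead impose

$$\ell_{s+1}=\ell_s/2,\qquad \mathbb P(T_s=t)=\frac1{N_s+1}\Big(\frac{N_s}{N_s+1}\Big)^t\quad(t\ge0).\tag{2}$$

The first mean length $N_1>0$ is free, and $N_s=6/\theta_s$ for $s\ge2$. The lengths are independent of each other and of all other randomness. The model and the momentum buffer pass unchanged between stages.

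### 3.2 Convergence Analysis

We use the three assumptions of Sun et al.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2 (Bounded Local Variance).** Stochastic gradients are unbiased and have variance at most $\sigma_l^2$.

**Assumption 3 (Bounded Global Variance).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

Let $F\ge f(x_0)-f^*$. Let $\rho\in[0,L]$ be any number for which $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. This condition concerns only the global objective. Define

$$\sigma^2=\frac{\sigma_l^2}{mK}+\chi\sigma_g^2,\quad \chi=\frac{n-m}{m(n-1)},\quad \kappa=\eta_l\bar KL,\quad \zeta^2=\kappa^2\Big(\frac{\sigma_l^2}{\bar K}+\sigma_g^2\Big),$$

with $\chi=0$ under full participation. **In this section $\bar K=K$ and $H=1$.** We display these two parameters so that Section 4 can reuse the formulas.

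**Theorem 3.1.** *There are absolute constants $c\in(0,1/64]$ and $C$ with the following property. Run multistage FedGM with schedule (2) under Assumptions 1–3. Suppose that*

$$\rho\ell_1\le c,\qquad L\ell_S\le1,\tag{C1}$$

$$\mu_s\ge16H\theta_s\ \text{ for all }s,\qquad HL\sum_{s=1}^S\gamma_s\mu_s\le c,\tag{C2}$$

$$\kappa^2\le c\min\{1/S,\mu_1,\dots,\mu_S\}.\tag{C3}$$

*Then*

$$\mathbb E\|\nabla f(x_T)\|^2\le C\left(\frac F{\gamma_1N_1}+\sigma^2\sum_{s=1}^S\big(\theta_s+L\gamma_s\mu_s^2\big)+S\zeta^2\right).\tag{3}$$

**Corollary 3.2 (Accelerated Rate of Multistage FedGM).** *Let $0<\epsilon^2\le LF$ and $\bar\rho=\max\{\rho,\epsilon^2/F\}$. For a large enough absolute constant $A$, set*

$$S=1+\Big\lceil\log_2\frac L{\bar\rho}\Big\rceil,\qquad \ell_1=\frac c{\bar\rho},\qquad \mu_s=16H\theta_s,\qquad N_1=\frac{AF}{\gamma_1\epsilon^2},$$

$$\frac1{\theta_s}=A\left(H\sqrt{\frac L{\bar\rho}}\;2^{-(s-1)/4}+\frac{\Lambda_s\sigma^2}{\epsilon^2}\right),\qquad \Lambda_1=1,\quad\Lambda_s=S\ \ (s\ge2).$$

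*Take any $\eta_l>0$ satisfying (C3) and $S\zeta^2\le\epsilon^2/A$. Then $\mathbb E\|\nabla f(x_T)\|^2\le\epsilon^2$, and*

$$\mathbb ET=O\left(\frac{H\sqrt{L\bar\rho}\,F}{\epsilon^2}+\frac{\bar\rho F\sigma^2}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\log^2\frac{2L}{\bar\rho}\right).\tag{4}$$

**Remark 3.3 (Full and Partial Participation).** Fix $\rho>0$ and let $\bar T=\mathbb ET$ be large. The dominant term of the rate is

$$\sqrt{\frac{\rho F\sigma_l^2}{nK\bar T}}\quad\text{for }m=n,\qquad\text{and at most}\quad\sqrt{\frac{\rho F(\sigma_l^2/K+\sigma_g^2)}{m\bar T}}\quad\text{for }m<n.$$

Neither expression involves $L$ or grows with $K$. When $\rho=L$, (4) has the same order as the best FedAvg bound. Control variates can remove the dependence on $\sigma_g$ by storing a vector for each client, and we do not claim to dominate them in that respect.

**Remark 3.4 (What Momentum Contributes).** Condition (C2) limits $\gamma_s\mu_s$ rather than $\gamma_s$. When the noise is small, the first stage uses $\gamma_1\asymp1/\sqrt{L\bar\rho}$. This can be far above the stability limit $2/L$ of gradient descent.

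**Remark 3.5 (What the Stages Contribute).** In a mean-square sense, the first stage ends within $O(\epsilon\ell_1)$ of an $O(\epsilon)$-stationary point. Each later stage halves this distance. The squared gradient at the nearby point grows by an additive noise term and by factors whose product is bounded. Once the horizon reaches $1/L$, the iterate itself has a small gradient.

## 4 Acceleration with System Heterogeneity

### 4.1 Autonomous Multistage FedGM

In the autonomous version of the algorithm, client $i$ starts from a stale model $x_{t-\tau_{t,i}}$, where $x_j=x_0$ for $j<0$. It performs $K_{t,i}$ local steps and divides its update by $K_{t,i}$. Recursion (1) then holds with

$$g_t=\frac1m\sum_{i\in\mathcal S_t}\frac{\Delta_t^i}{\eta_lK_{t,i}},\qquad\gamma_s=\eta_s\eta_l .$$

We assume $0\le\tau_{t,i}\le\tau$ and $K\le K_{t,i}\le\bar K$. These numbers may depend arbitrarily on the past. They are fixed for all $i$ before the uniform set $\mathcal S_t$ and the local samples are drawn. They do not anticipate the end of a stage, which the server can decide by a private coin flip before each round.

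Between stages the server pauses for $\tau$ rounds by using $(\eta,\beta)=(0,1)$. These rounds count toward $T$. Within a stage, every update is used.

If delays differ between clients within a round, let $\rho$ be such that every $f_i$ is $\rho$-weakly convex. Otherwise $\rho$ refers to $f$ alone, as before. In both cases $\rho=L$ is admissible.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Run autonomous multistage FedGM with schedule (2) under Assumptions 1–3. If (C1)–(C3) hold with $H=\tau+1$, then (3) holds.*

**Corollary 4.2 (Accelerated Rate with Delays).** *With $H=\tau+1$, the choices of Corollary 3.2 give $\mathbb E\|\nabla f(x_T)\|^2\le\epsilon^2$ and (4). The delay multiplies only the first term.*

**Remark 4.3.** The autonomous theorem of Sun et al. has no client-sampling term like $\chi\sigma_g^2$, but such a term is needed. Take $n=2$, $m=K=S=1$, $\nu=0$, exact gradients, zero delays, $f_{1,2}(x)=\frac12(x\mp1)^2$ and $x_0=0$. Their bound equals $120\eta_l^2$. However, $x_{t+1}=(1-\gamma)x_t\pm\gamma$, so $\mathbb E|f'(x_t)|^2\ge\gamma^2$ for all $t\ge1$. Letting $\eta_l\to0$ with $\gamma$ fixed contradicts that bound.

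## 5 Lower Bounds

An algorithm is *zero-respecting* if it starts at $0$ and uses a coordinate only after receiving a gradient that is nonzero in that coordinate. FedGM started at $0$ has this property under every schedule. The first result follows from known constructions.

**Theorem 5.1 (Optimality).** *Let $0<\rho\le L$ and $\epsilon^2\le c'\rho F$ for a small absolute constant $c'$. Suppose a zero-respecting algorithm guarantees $\mathbb E\|\nabla f(x_T)\|^2\le\epsilon^2$ on all instances with identical clients and $K$ local steps. Then its worst-case $\mathbb ET$ is*

$$\Omega\Big(\frac{\rho F\sigma_l^2}{mK\epsilon^4}\Big).$$

*If $K=1$ and all delays equal $\tau$, it is also $\Omega\big((\tau+1)\sqrt{L\rho}F/\epsilon^2\big)$.*

The next two results concern FedGM with $K=1$ and identical clients. The number of rounds may be random but is independent of the gradient noise.

**Proposition 5.2 (Large Steps and Stages Are Needed).** *Let $\epsilon^2\le LF/4$. There is a convex instance on $\mathbb R^2$ on which $\mathbb E\|\nabla f(x_T)\|^2\le\epsilon^2$ implies the following.*

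*(a) If $\gamma_s\le\bar\gamma$ for all $s$, then $\mathbb ET\ge3F/(32\bar\gamma\epsilon^2)$, whatever the delays.*

*(b) If $S=1$, $\tau=0$ and $\sigma\ge8\epsilon$, then $\mathbb ET=\Omega(\sqrt{LF}\,\sigma^2/\epsilon^3)$ for every $(\eta,\beta,\nu)$.*

The two synchronous theorems of Sun et al. require $L\gamma_s\le2$. By (a), no sharper analysis of those schedules can go below $LF/\epsilon^2$. On convex instances, (4) is the sum of $\sqrt{LF}/\epsilon$ and $\sigma^2/\epsilon^2$, up to logarithms. By (b), a single stage pays their product.

**Proposition 5.3 (General Momentum Is Needed).** *Let all delays equal $\tau\ge1$ and let gradients be exact. If $\mu\le\tau\theta/7$ and $L\gamma\ge\pi/\tau$, then for some $h\in(0,L]$ recursion (1) on $f(x)=hx^2/2$ is not asymptotically stable.*

FedAvgM has $\mu=\theta$, and FedNAG has $\mu\le2\theta$. Let $\tau\ge14$, and require every stage to be stable on these quadratics. Both methods must then use $\gamma_s<\pi/(\tau L)$. By Proposition 5.2(a) they need $\Omega(\tau LF/\epsilon^2)$ rounds, whereas FedGM attains (4).

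## 6 Conclusion

Multistage FedGM accelerates on nonconvex problems when its horizon starts at the scale $1/\rho$ and is halved down to $1/L$. Each ingredient has a provable role. Momentum permits a large learning rate, the stages make the last iterate stationary, and the instant discount factor compensates for delay. Our schedule needs bounds on the problem parameters, its length is controlled in expectation, and we have not optimized constants. Adapting to an unknown $\rho$ or $\tau$ remains open.

# Appendix

## A Organization of Appendix

Appendix B discusses related work. Appendix C proves Theorems 3.1 and 4.1, and Appendix D proves their corollaries. Appendix E proves the results of Section 5.

## B Related Work

### B.1 Momentum in Federated Learning

Hsu, Qi and Brown (2019) studied FedAvgM empirically. The closest work to ours is Sun et al. (2024), whose algorithms and assumptions we use. Liu, Gao and Yin (2020) analyzed multistage momentum on one machine. Cheng et al. (2024) place momentum in the local steps and dispense with Assumption 3, using control variates under partial participation. These nonconvex bounds all scale with $L$. Acceleration is known for convex federated problems, through modified local steps (Yuan and Ma 2020) or through the server optimizer (Khaled et al. 2025).

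### B.2 Weak Convexity and Small Gradients

With exact gradients, the rate $\sqrt{L\rho}F/\epsilon^2$ was obtained by solving a sequence of regularized problems (Carmon et al. 2018, up to a logarithm; Lan, Ouyang and Zhang 2023). Allen-Zhu (2018) obtained the stochastic term $\rho F\sigma^2/\epsilon^4$ with recursive regularization. Foster et al. (2019) accelerated that technique for convex functions. One would expect a nested combination of these tools to reach our two leading terms. Our result attains them with the plain momentum recursion, and the halving horizon plays the part of their doubling regularizer.

Hermant et al. (2026) remove restarts from Nesterov's method by randomizing its parameters, in the different setting of Lipschitz Hessians.

Our proof borrows several ideas. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019), and at a momentum-shifted point in Mai and Johansson (2020). The cancellation in Lemma C.4 is that of Nesterov's analysis, applied to a tilted objective. Geometrically distributed loop lengths come from Lei and Jordan (2017).

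### B.3 Asynchronous Aggregation

Buffered and autonomous aggregation were studied by Nguyen et al. (2022) and Yang et al. (2022). Koloskova, Stich and Jaggi (2022) obtain unaccelerated bounds in terms of the average delay, whereas ours uses the maximum. Arjevani, Shamir and Srebro (2020) give lower bounds for delayed gradients and discuss batching as a remedy. The idea of giving a delayed gradient more immediate weight appears as "spike compensation" in Kosson et al. (2021), with an analysis on quadratics.

## C Proof of Theorem 3.1 and Theorem 4.1

Theorem 3.1 is the case $\tau=0$, $\bar K=K$ of Theorem 4.1, so we prove the latter. The letter $C$ and the sign $\lesssim$ refer to absolute constants that do not depend on $c\le1/64$. We decrease $c$ finitely many times.

### C.1 Notation and the Aggregate

Fix a stage and condition on everything before it. Restart the clock at $t=0$ and let the stage run forever. Its actual final state is the state of this process at the independent time $T_s$. All quantities below have finite expectation at each fixed $t$, because the gradients are Lipschitz and the noise has finite variance.

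We omit the indices $s$ and $t$, and a prime denotes time $t+1$. The expectation $\mathbb E_t$ is over the client set and local samples of round $t$. Because of the pause, client $i$ starts from $\hat x_i=x_{t-k_i}$ with $k_i=\min\{\tau_{t,i},t\}$.

Put $\lambda=HL\gamma\mu$ and $\vartheta=\theta+L\gamma\mu^2$. Condition (C2) gives

$$H\gamma\le\ell/32,\qquad\lambda\le c,\qquad\vartheta\le\mu\le1.\tag{5}$$

Define

$$v=\frac1n\sum_i\nabla f_i(\hat x_i),\qquad V=\frac1n\sum_i\|\nabla f_i(\hat x_i)-v\|^2,$$

$$b=\mathbb E_tg-v,\qquad\xi=g-\mathbb E_tg,\qquad r=g-d,\qquad\bar r=\mathbb E_tr=v+b-d .$$

Our auxiliary sequence is $y=x+2H\gamma d$. By (1),

$$d'=d+\theta r,\qquad y'=y-\gamma d-ar,\qquad a=\gamma(\mu-2H\theta)\in[\gamma\mu/2,\gamma\mu].\tag{6}$$

**Lemma C.1.** *Let $\mathcal D=4\kappa^2(\sigma_l^2/\bar K+V+\|v\|^2)$. Then*

$$\|b\|^2\le\mathcal D,\qquad\mathbb E_t\|\xi\|^2\le3\Big(\frac{\sigma_l^2}{mK}+\chi V+\mathcal D\Big).$$

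*Proof.* Imagine that all $n$ clients run their local steps. Let $\Gamma_i$ be the largest mean squared distance of a local iterate of client $i$ from $\hat x_i$. Split each stochastic gradient into $\nabla f_i(\hat x_i)$, the change in the true gradient, and martingale noise. This gives

$$\Gamma_i\le3\eta_l^2\big(\bar K^2\|\nabla f_i(\hat x_i)\|^2+\bar K^2L^2\Gamma_i+\bar K\sigma_l^2\big).$$

Since $\kappa\le1/8$, we get $L^2\Gamma_i\le4\kappa^2(\|\nabla f_i(\hat x_i)\|^2+\sigma_l^2/\bar K)$. The average of the right side over $i$ is $\mathcal D$.

The same split writes $g$ as a sum of three terms. The first has mean $v$ and variance $\chi V$, by sampling without replacement. The second has mean $b$ and second moment at most $\mathcal D$, by Jensen's inequality. The third has mean zero and variance at most $\sigma_l^2/(mK)$. ∎

### C.2 The Potential

For $\rho\ell\le1/4$, define

$$\Psi(y,d,\ell)=\max_w\left\{\frac{f(y)-f(y-\ell w)}\ell-\frac14\|w+d\|^2\right\}+\frac12\|d\|^2 .$$

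The maximand is strongly concave. From now on $w$ denotes its maximizer. Set

$$u=y-\ell w,\qquad G=\nabla f(u),\qquad e=d-G,$$

$$\phi(z)=f(z)-f(u)-\langle G,z-u\rangle,\qquad B=\frac{\phi(y)}\ell+\frac{\rho\ell}2\|w\|^2 .$$

Weak convexity gives $B\ge0$. The optimality condition is $w=2G-d$, or equivalently $d=w+2e$.

**Lemma C.2.** *We have $\Psi=\phi(y)/\ell+\frac12\|G\|^2+\frac12\|e\|^2$, and*

$$B+\tfrac18\|w\|^2+\tfrac14\|d\|^2\le\Psi\le B+\|d\|^2+\tfrac32\|e\|^2.\tag{7}$$

*For any $\tilde y,\tilde d$ and any $0<\tilde\ell\le\ell$,*

$$\Psi(\tilde y,\tilde d,\tilde\ell)\le\frac{\phi(\tilde y)}{\tilde\ell}+\frac12\|G\|^2+\frac12\|\tilde d-G\|^2+\frac\rho{\tilde\ell}\big\|\tilde y-u-\tilde\ell(2G-\tilde d)\big\|^2.\tag{8}$$

*Proof.* Put $w^*=2G-\tilde d$. For any $\tilde w$, let $\tilde u=\tilde y-\tilde\ell\tilde w$. Expanding squares gives

$$\frac{f(\tilde y)-f(\tilde u)}{\tilde\ell}-\frac{\|\tilde w+\tilde d\|^2}4+\frac{\|\tilde d\|^2}2=\frac{\phi(\tilde y)-\phi(\tilde u)}{\tilde\ell}+\frac{\|G\|^2+\|\tilde d-G\|^2}2-\frac{\|\tilde w-w^*\|^2}4 .$$

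At $(y,d,\ell,w)$ this is the stated formula for $\Psi$. The lower bound in (7) follows from $\|G\|^2+\|e\|^2=\frac12(\|w\|^2+\|d\|^2)$. The upper bound follows from $G=d-e$.

For (8), weak convexity gives

$$-\frac{\phi(\tilde u)}{\tilde\ell}\le\frac\rho{2\tilde\ell}\|\tilde u-u\|^2\le\frac\rho{\tilde\ell}\|\tilde y-u-\tilde\ell w^*\|^2+\rho\tilde\ell\|\tilde w-w^*\|^2 .$$

Use $\rho\tilde\ell\le1/4$ and maximize over $\tilde w$. ∎

### C.3 Stale Gradients

The stale models can be far from $y$, so smoothness alone is too weak here. We use the fact that they all lie near the ray from $y$ in the direction $-d$.

Set $\varphi_i=f$ if the delays in each round are common to all clients, and $\varphi_i=f_i$ otherwise. In both cases $\varphi_i$ is $L$-smooth and $\rho$-weakly convex, $f=\frac1n\sum_i\varphi_i$, and $v=\frac1n\sum_i\nabla\varphi_i(\hat x_i)$. The function

$$\psi_i(z)=\varphi_i(z)-\varphi_i(\hat x_i)-\langle\nabla\varphi_i(\hat x_i),z-\hat x_i\rangle+\frac\rho2\|z-\hat x_i\|^2$$

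is convex and $2L$-smooth, and $0\le\psi_i(z)\le L\|z-\hat x_i\|^2$. Define

$$\delta=\frac1n\sum_i\psi_i(y),\qquad M=\max_{(t-\tau)_+\le j\le t}\Big\|\sum_{l=j}^{t-1}r_l\Big\| .$$

We collect the dissipated terms in $\mathcal Q$ and the error terms in $\mathcal R$:

$$\mathcal Q=\frac\mu{16}\|\bar r\|^2+\frac\delta{8H\gamma},\qquad
\mathcal R=\mathcal D+\vartheta\,\mathbb E_t\|\xi\|^2+\lambda\mu\|\bar r\|^2+\frac{L\gamma\mu^2}HM^2+\rho\ell\Psi .$$

**Lemma C.3.** *The following inequalities hold:*

$$\mathbb E_tf(y')-f(y)\le-\langle v,\gamma d+a\bar r\rangle-\frac\delta{2H}+C\gamma\mathcal R,\tag{9}$$

$$\langle v-G,w\rangle\ge B-\delta/\ell-C\mathcal R,\tag{10}$$

$$V\le2\sigma_g^2+C\lambda(\mathcal Q+\mathcal R)/\mu.\tag{11}$$

*Proof.* **Locating $\hat x_i$.** By (1),

$$x_{t-k}-x_t=\sum_{j=t-k}^{t-1}(\gamma d_j+\gamma\mu r_j),\qquad d_j=d_t-\theta\sum_{l=j}^{t-1}r_l .$$

Put $\omega_i=1/(2H-k_i)\in[\frac1{2H},\frac1H]$. It follows that

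$$\hat x_i=y-\gamma d/\omega_i+E_i,\qquad\|E_i\|\le(\gamma\mu+H\gamma\theta)M\le2\gamma\mu M .$$

Let $X=\frac1n\sum_i\|\hat x_i-y\|^2$. Then $X\le8H^2\gamma^2\|d\|^2+8\gamma^2\mu^2M^2$. By (5), (7) and $\rho\le L$,

$$\frac{\rho X}{H\gamma}\le8\mathcal R.\tag{12}$$

**Proof of (9).** Let $\bar y=\mathbb E_ty'=y-\gamma d-a\bar r$ and $z_i=\hat x_i-E_i-a\bar r/\omega_i$. Then $\bar y=(1-\omega_i)y+\omega_iz_i$. Convexity of $\psi_i$ gives

$$\psi_i(\bar y)-\psi_i(y)\le-\omega_i\psi_i(y)+\omega_iL\|z_i-\hat x_i\|^2 .$$

We also have

$$\|y-\hat x_i\|^2-\|\bar y-\hat x_i\|^2\le2\omega_i\langle y-\hat x_i,y-z_i\rangle\le\omega_i\big(3\|y-\hat x_i\|^2+\|z_i-\hat x_i\|^2\big).$$

Add $\rho/2$ times the second inequality to the first:

$$\varphi_i(\bar y)-\varphi_i(y)-\langle\nabla\varphi_i(\hat x_i),\bar y-y\rangle\le-\omega_i\psi_i(y)+\tfrac32\omega_i\big(\rho\|y-\hat x_i\|^2+L\|z_i-\hat x_i\|^2\big).$$

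Here $\omega_i\|z_i-\hat x_i\|^2\le\gamma^2\mu^2(8M^2/H+4H\|\bar r\|^2)$. Averaging over $i$ and using (12) proves (9) with $f(\bar y)$ on the left. Smoothness then gives

$$\mathbb E_tf(y')\le f(\bar y)+\tfrac12La^2\,\mathbb E_t\|\xi\|^2\le f(\bar y)+\gamma\mathcal R .$$

**Proof of (10).** Since $\psi_i(u)\ge0$,

$$\varphi_i(y)-\varphi_i(u)-\langle\nabla\varphi_i(\hat x_i),y-u\rangle\le\psi_i(y)+\frac\rho2\big(\|u-\hat x_i\|^2-\|y-\hat x_i\|^2\big).$$

Use $\|u-\hat x_i\|^2\le2\ell^2\|w\|^2+2\|y-\hat x_i\|^2$ and average:

$$\phi(y)-\ell\langle v-G,w\rangle\le\delta+\rho\ell^2\|w\|^2+\rho X/2 .$$

Divide by $\ell$ and apply (5), (7) and (12).

**Proof of (11).** With common delays, $V\le\sigma_g^2$. Otherwise $\varphi_i=f_i$. A nonnegative $2L$-smooth function satisfies $\|\nabla\psi_i\|^2\le4L\psi_i$, so

$$Z:=\frac1n\sum_i\|\nabla f_i(\hat x_i)-\nabla f_i(y)\|^2\le8L\delta+2\rho^2X .$$

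By (12), $\mu Z\le64\lambda(\mathcal Q+\mathcal R)$. Finally,

$$V\le\frac1n\sum_i\|\nabla f_i(\hat x_i)-\nabla f(y)\|^2\le2\sigma_g^2+2Z .\qquad∎$$

### C.4 One Round

Let $\mathcal E=f(y)-f^*+\frac\ell4\|d\|^2\ge0$.

**Lemma C.4.** *For an absolute constant $C_1$,*

$$\frac{\mathbb E_t\Psi'-\Psi}\theta\le-\frac12\big(B+\|e\|^2\big)-\mathcal Q+C_1\mathcal R,\tag{13}$$

$$\frac{\mathbb E_t\mathcal E'-\mathcal E}{2\gamma}\le-\frac14\|d\|^2-\mathcal Q+C_1\mathcal R.\tag{14}$$

*Proof.* For any vector $z$, Young's inequality and $\mu/2\le a/\gamma\le1$ give

$$-\frac a{2\gamma}\langle\bar r+z,\bar r\rangle\le-\frac\mu8\|\bar r\|^2+\frac14\|z\|^2.\tag{15}$$

We also have

$$\theta\,\mathbb E_t\|r\|^2\le\frac\mu{16}\|\bar r\|^2+\mathcal R.\tag{16}$$

**Bounding $\Psi'$.** Apply (8) to $(y',d',\ell)$. Since $\ell\theta=2\gamma$, the vector in its last term is $-\gamma d+(2\gamma-a)r$. After division by $\theta$, that term is at most

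$$\rho\gamma\|d\|^2+4\rho\gamma\|r\|^2\le2\mathcal R+\frac\theta2\|r\|^2 .$$

As $d'-G=e+\theta r$, we obtain

$$\frac{\mathbb E_t\Psi'-\Psi}\theta\le\frac{\mathbb E_t\phi(y')-\phi(y)}{2\gamma}+\langle e,\bar r\rangle+\theta\,\mathbb E_t\|r\|^2+2\mathcal R .$$

Put $q=v-G$, so that $\bar r=q-e+b$. By (9) and $d=w+2e$,

$$\frac{\mathbb E_t\phi(y')-\phi(y)}{2\gamma}\le-\frac12\langle q,w\rangle-\langle q,e\rangle-\frac a{2\gamma}\langle q,\bar r\rangle-\frac\delta{4H\gamma}+C\mathcal R .$$

The term $-\langle q,e\rangle$ cancels against the first term of $\langle e,\bar r\rangle=\langle e,q\rangle-\|e\|^2+\langle e,b\rangle$. Apply (10), (16), and (15) with $z=e-b$. The left side of (13) is then at most

$$-\frac B2-\|e\|^2+\langle e,b\rangle+\frac14\|e-b\|^2-\frac\mu{16}\|\bar r\|^2+\frac\delta{2\ell}-\frac\delta{4H\gamma}+C\mathcal R .$$

The terms in $e$ and $b$ sum to at most $-\frac12\|e\|^2+\frac12\|b\|^2$, and $\|b\|^2\le\mathcal R$. By (5), $\delta/(2\ell)\le\delta/(8H\gamma)$. This proves (13).

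**Bounding $\mathcal E'$.** By (6) and (9), the left side of (14) is at most

$$-\frac12\langle v,d\rangle-\frac a{2\gamma}\langle v,\bar r\rangle+\frac12\langle d,\bar r\rangle+\frac\theta4\mathbb E_t\|r\|^2-\frac\delta{4H\gamma}+C\mathcal R .$$

Substitute $v=\bar r+d-b$. Apply (16), and (15) with $z=d-b$. The remaining terms in $d$ and $b$ are

$$-\frac12\langle d-b,d\rangle+\frac14\|d-b\|^2=-\frac14\|d\|^2+\frac14\|b\|^2 .$$

This proves (14). ∎

### C.5 One Stage

Let $N=N_s$ and $p_t=\mathbb P(T_s=t)$. For a finite $J\ge1$, write $\mathbb A[Y]=\sum_{t<J}p_t\,\mathbb EY_t$. For nonnegative $Y$, this increases to $\mathbb EY_{T_s}$ as $J\to\infty$.

**Lemma C.5.** *Let $\mathcal N=\vartheta\sigma^2+\zeta^2+(\rho\ell+\kappa^2)\mathbb A[\Psi]$. If $c$ is small enough, then for every $J$,*

$$\frac{\mathbb A[\Psi]-\Psi_0}{N\theta}+\frac12\mathbb A\big[B+\|e\|^2\big]\le C\mathcal N,\qquad\frac14\mathbb A\big[\|d\|^2\big]\le\frac{\mathcal E_0}{2\gamma N}+C\mathcal N.\tag{17}$$

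*Proof.* We first bound the terms of $\mathcal R$.

**Bounding $\mathcal D$.** We have $\|v\|^2\le3(\|\bar r\|^2+\|d\|^2+\mathcal D)$ and $12\kappa^2\le1/2$. Using (7), (11) and $\kappa^2\le c\mu$,

$$\mathcal D\lesssim\kappa^2\big(\sigma_l^2/\bar K+V+\|\bar r\|^2+\Psi\big)\lesssim\zeta^2+\kappa^2\Psi+c(\mathcal Q+\mathcal R).$$

**Bounding the noise.** Lemma C.1, (5), (11) and $\chi\le1$ give

$$\vartheta\,\mathbb E_t\|\xi\|^2\lesssim\vartheta\sigma^2+\mathcal D+c(\mathcal Q+\mathcal R).$$

**Bounding $M$.** Split $r_l=\bar r_l+\xi_l$, and use the Cauchy–Schwarz inequality on the first part. The $\xi_l$ are martingale differences. Each tail sum over the window is a difference of two partial sums, so Doob's inequality applies. Hence

$$\mathbb EM_t^2\le\sum_{l=(t-\tau)_+}^{t-1}\mathbb E\big(2H\|\bar r_l\|^2+32\|\xi_l\|^2\big).$$

Each index $l$ lies in at most $H$ windows, and $p_t\le p_l$ for $l<t$. Therefore

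$$\frac{L\gamma\mu^2}H\mathbb A[M^2]\le2\lambda\mu\,\mathbb A\big[\|\bar r\|^2\big]+32\vartheta\,\mathbb A\big[\|\xi\|^2\big].$$

**Combining the bounds.** Since $\lambda\mu\|\bar r\|^2\le16c\,\mathcal Q$, there is an absolute constant $C_2$ with

$$\mathbb A[\mathcal R]\le C_2\big(\mathcal N+c\,\mathbb A[\mathcal Q+\mathcal R]\big).$$

Choose $c$ so that $C_2c\le1/2$ and $2C_1C_2c\le1$. Then

$$C_1\mathbb A[\mathcal R]-\mathbb A[\mathcal Q]\le2C_1C_2\,\mathcal N.\tag{18}$$

The weights satisfy $p_{t-1}=(1+1/N)p_t$ and $(1+1/N)p_0=1/N$. Thus, for nonnegative $Y$,

$$\mathbb A[Y'-Y]\ge\frac{\mathbb A[Y]-Y_0}N .$$

Apply $\mathbb A$ to (13) and (14), and use this inequality together with (18). ∎

### C.6 Changing Stages

At the end of stage $s$, the pair $(x,d)$ stays fixed while the parameters change. Let $\Psi$ and $B$ use the parameters of stage $s$, and let $\Psi^+$ use those of stage $s+1$.

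**Lemma C.6.** $\Psi^+\le\Psi+3B+C(\lambda_s+\lambda_{s+1}+\rho\ell_s)\Psi$.

*Proof.* Write $\ell=\ell_s$. The new auxiliary point is $y+h$, where $h=2H(\gamma_{s+1}-\gamma_s)d$. By (8),

$$\Psi^+\le\frac{2\phi(y+h)}\ell+\frac12\|G\|^2+\frac12\|e\|^2+\frac{2\rho}\ell\Big\|h+\frac\ell2w\Big\|^2 .$$

The function $\phi+\frac\rho2\|\cdot-u\|^2$ is nonnegative and $2L$-smooth, and it equals $\ell B$ at $y$. Hence

$$\phi(y+h)\le\ell B+2\sqrt{L\ell B}\,\|h\|+L\|h\|^2\le2\ell B+2L\|h\|^2 .$$

Also $\frac12\|G\|^2+\frac12\|e\|^2=\Psi-B+\frac{\rho\ell}2\|w\|^2$. Together these give

$$\Psi^+\le\Psi+3B+\frac{8L}\ell\|h\|^2+\frac32\rho\ell\|w\|^2 .$$

By (C2), $LH^2\gamma_j^2/\ell_j\le\lambda_j/32$ for every stage $j$. So $L\|h\|^2/\ell\lesssim(\lambda_s+\lambda_{s+1})\|d\|^2$, and (7) finishes the proof. ∎

### C.7 Completing the Proof

Let $U_s$ be the unconditional expectation of $\Psi+3B$ at the end of stage $s$.

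**The first stage.** Here $d_0=0$ and $y_0=x_0$. Thus $\mathcal E_0\le F$ and, by the definition of the potential, $\Psi_0\le F/\ell_1$. Add the two inequalities in (17) and use the upper bound in (7):

$$\frac14\mathbb A[\Psi]\le\frac F{\gamma_1N_1}+C\mathcal N .$$

Since $\rho\ell_1+\kappa^2\le2c$, the multiple of $\mathbb A[\Psi]$ in $\mathcal N$ can be absorbed on the left. Let $J\to\infty$ and use $B\le\Psi$ to get

$$U_1\lesssim\frac F{\gamma_1N_1}+\vartheta_1\sigma^2+\zeta^2 .$$

**Later stages.** Here $N_s\theta_s=6$, so (17) gives $\mathbb A[\Psi+3B]\le\Psi_0+C\mathcal N$. Absorbing again,

$$\mathbb A[\Psi+3B]\le\big(1+C(\rho\ell_s+\kappa^2)\big)\Psi_0+C(\vartheta_s\sigma^2+\zeta^2).$$

Let $J\to\infty$, take the full expectation, and bound $\Psi_0$ by Lemma C.6:

$$U_s\le\exp\big(C(\lambda_{s-1}+\lambda_s+\rho\ell_{s-1}+\kappa^2)\big)\,U_{s-1}+C(\vartheta_s\sigma^2+\zeta^2).$$

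By (2) and (C1)–(C3), $\sum_s(\lambda_s+\rho\ell_s+\kappa^2)\le4c$. The product of the exponential factors is therefore bounded by an absolute constant, and

$$U_S\lesssim\frac F{\gamma_1N_1}+\sigma^2\sum_s\vartheta_s+S\zeta^2 .$$

**The last iterate.** At the end of stage $S$,

$$\|\nabla f(x_T)\|\le\|G\|+L\|x_T-u\|\le\tfrac12\|w+d\|+L\ell_S\|w\|+2LH\gamma_S\|d\| .$$

By $L\ell_S\le1$, (5) and (7), we have $\|\nabla f(x_T)\|^2\lesssim\Psi$. This proves (3). ∎

## D Proof of Corollary 3.2 and Corollary 4.2

Since $\rho\le\bar\rho\le L$, the theorems apply with $\bar\rho$ in place of $\rho$. Take $A\ge32$.

**Admissibility.** We have $L/\bar\rho\le2^{S-1}\le2L/\bar\rho$. The left inequality gives (C1). The right one gives $1/\theta_s\ge AH/2$, and hence $\mu_s\le1$. Therefore

$$\beta_s=1-\theta_s,\qquad\nu_s=\frac{1-\mu_s}{\beta_s},\qquad\gamma_s=\frac{\ell_s\theta_s}2$$

are valid hyperparameters. Moreover,

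$$\lambda_s=8H^2L\ell_s\theta_s^2\le8cA^{-2}2^{-(s-1)/2},$$

and these numbers sum to at most $c$. This is (C2).

**Accuracy.** We have $L\gamma_s\mu_s^2=16\lambda_s\theta_s\le\theta_s$ and $\sigma^2\sum_s\theta_s\le2\epsilon^2/A$. The right side of (3) is thus at most $6C\epsilon^2/A$. This is at most $\epsilon^2$ when $A\ge6C$.

**Rounds.** The first stage has mean length

$$N_1=\frac{2A\bar\rho F}{c\,\epsilon^2\theta_1}\lesssim\frac{H\sqrt{L\bar\rho}\,F}{\epsilon^2}+\frac{\bar\rho F\sigma^2}{\epsilon^4}.$$

The later stages and the pauses contribute

$$\sum_{s\ge2}\frac6{\theta_s}+(S-1)\tau\lesssim H\sqrt{\frac L{\bar\rho}}+\frac{S^2\sigma^2}{\epsilon^2},$$

where we used $S\lesssim\sqrt{L/\bar\rho}$. Since $\bar\rho F/\epsilon^2\ge1$, (4) follows. ∎

## E Proof of Theorem 5.1, Proposition 5.2 and Proposition 5.3

By Markov's inequality, the accuracy requirement implies

$$\mathbb P\big(\|\nabla f(x_T)\|\ge2\epsilon\big)\le1/4.\tag{19}$$

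### E.1 Proof of Theorem 5.1

**The stochastic term.** We use the following result of Arjevani et al. (2023, Theorem 1 and its proof). For $\epsilon^2\le c'\rho F$, there are a $\rho$-smooth function with gap at most $F$, an unbiased oracle of variance at most $\sigma_l^2$, and an integer $Q=\Omega(\rho F\sigma_l^2/\epsilon^4)$ with this property. For any zero-respecting algorithm, with probability at least $1/2$, the first $Q$ query points all have gradient norm at least $2\epsilon$.

Such a function is $L$-smooth and $\rho$-weakly convex. Give it to every client, and count the output as one more query. By (19), $\mathbb P(mKT\ge Q)\ge1/4$, so $\mathbb ET\ge Q/(4mK)$.

**The deterministic term.** We use the function of Carmon et al. (2021), as restated by Zhou and Gu (2019, Propositions 3.5 and 3.11). For $\alpha\in(0,1]$ and an integer $D\ge1$, there is $h:\mathbb R^{D+1}\to\mathbb R$ such that:

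- $-360\alpha I\preceq\nabla^2h\preceq(4+360\alpha)I$, and $h(0)-\inf h\le\sqrt\alpha/2+10\alpha D$;
- $\|\nabla h(x)\|\ge\alpha^{3/4}/4$ whenever the last two coordinates of $x$ vanish;
- if $x$ is supported on the first $j$ coordinates, then $\nabla h(x)$ is supported on the first $j+1$.

Take $\alpha=\rho/L$, $R=2912\epsilon/(L\alpha^{3/4})$ and $f(x)=\frac{LR^2}{364}h(x/R)$. This function is $L$-smooth and $\rho$-weakly convex. Its gradient has norm at least $2\epsilon$ whenever the last two coordinates vanish. Its gap is $O(\epsilon^2/\rho+D\epsilon^2/\sqrt{L\rho})$. For small $c'$, we may therefore take $D\asymp\sqrt{L\rho}F/\epsilon^2$ with $D\ge2$.

With $K=1$, exact gradients and delay $\tau$, induction shows that $x_t$ is supported on the first $\lceil t/(\tau+1)\rceil$ coordinates. By (19), $\mathbb ET\ge\frac34(\tau+1)(D-1)$. ∎

### E.2 Proof of Proposition 5.2

Let $R=F/(4\epsilon)$, $x_0=0$, and

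$$f(x)=h(x^{(1)})+\frac L2(x^{(2)})^2,\qquad h'(z)=\min\{0,\,-2\epsilon+L(z-R)_+\}.$$

This function is convex and $L$-smooth, with gap $2\epsilon R+2\epsilon^2/L\le F$. Add independent noise $\pm\sigma_l$ to the second coordinate of each stochastic gradient. The aggregate noise $\xi_t$ has variance $\sigma^2=\sigma_l^2/m$. By (19), $x_T^{(1)}>R$ with probability at least $3/4$.

**(a)** The first coordinates of $g_t$ and $d_t$ have absolute value at most $2\epsilon$. So $x^{(1)}$ moves by at most $2\epsilon\bar\gamma$ per round. Passing $R$ takes more than $F/(8\bar\gamma\epsilon^2)$ rounds.

**(b)** Unrolling (1) gives

$$x_t=-\sum_{j=1}^ta_jg_{t-j},\qquad a_j=\gamma(1-\nu\beta^j).$$

The sequence $(a_j)_{j\ge0}$ is nonnegative, nondecreasing and concave, so $a_j/j$ is nonincreasing. Let $A_t=\sum_{j=1}^ta_j$. Let $k$ be the largest index with $LA_k\le1/2$, and let $t_1$ be the smallest index with $A_{t_1}>F/(8\epsilon^2)$. Then $t_1\ge k+1$. Since $x_t^{(1)}\le2\epsilon A_t$, we have $\mathbb P(T\ge t_1)\ge3/4$.

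The second coordinate is

$$x_t^{(2)}=-\sum_{j=1}^tb_j\xi_{t-j},\qquad b_j=a_j-L\sum_{i=1}^{j-1}a_{j-i}b_i .$$

By induction, $a_j/2\le b_j\le a_j$ for $j\le k+1$. For every $t\ge k+1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\nabla f(x_t)\|^2\ge\frac{\sigma^2}4\sum_{j=1}^{k+1}(La_j)^2\ge\frac{\sigma^2}{16(k+1)} .$$

As $T$ is independent of the noise, the accuracy requirement forces $k+1\ge3\sigma^2/(64\epsilon^2)\ge3$. Hence $k\ge\sigma^2/(32\epsilon^2)$.

Finally, monotonicity of $a_j/j$ gives $A_k\ge ka_k/2$, and therefore

$$\frac F{8\epsilon^2}<A_{t_1}\le t_1a_{t_1}\le\frac{t_1^2a_k}k\le\frac{t_1^2}{Lk^2}.$$

So $\mathbb ET\ge\frac34t_1=\Omega(\sqrt{LF}\sigma^2/\epsilon^3)$. ∎

### E.3 Proof of Proposition 5.3

With $g_t=hx_{t-\tau}$, the characteristic equation of (1) is

$$z^\tau(z-1)(z-1+\theta)+\gamma h\big(\mu(z-1)+\theta\big)=0 .$$

We find a root on the unit circle. Put $z=e^{\mathrm i\omega}$, $s=z-1$ and $\varphi=(\tau+\frac12)\omega$. Write $(s+\theta)(\mu\bar s+\theta)=p+\mathrm iq$, so that

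$$p=\theta^2+|s|^2\Big(\mu-\frac{\theta(1+\mu)}2\Big),\qquad q=\theta(1-\mu)\sin\omega .$$

Since $\theta\le\mu\le1$,

$$\theta^2\le p\le\theta^2+\mu\omega^2,\qquad|\mu s+\theta|^2=\theta^2+\mu(\mu-\theta)|s|^2\ge\theta^2 .$$

The function $p\cos\varphi-q\sin\varphi$ is positive at $\omega=0$ and nonpositive at $\varphi=\pi/2$. Choose a zero $\omega\in(0,\pi/(2\tau+1)]$. Because $z^\tau s=2\mathrm i\sin(\omega/2)e^{\mathrm i\varphi}$, the point $z$ is a root when

$$\gamma h=\frac{2\sin(\omega/2)\,p}{\sin\varphi\;|\mu s+\theta|^2}\in\Big(0,\frac{\pi p}{2\tau\theta^2}\Big].$$

It remains to show $p\le2\theta^2$, since then $h\le\pi/(\tau\gamma)\le L$.

- If $\mu\le1/2$, then $q>0$ and $p=q\tan\varphi\ge\theta\tau\omega^2/\pi\ge2\mu\omega^2$. Hence $p\le\theta^2+p/2$.
- If $\mu>1/2$, then $\mu\omega^2\le2\mu^2\omega^2\le2(\tau\theta/7)^2\big(\pi/(2\tau)\big)^2\le\theta^2$. ∎
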